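\documentclass{scrartcl}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\newcommand{\vek}[1]{\mathbf{#1}}
\newcommand{\CC}{\mathrm{CC}}

\title{Auxiliary Variables in the Leaves of Backdoor Decomposable Monotone Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ku\v{c}era and Savick\'y proved that backdoor decomposable monotone circuits
(BDMCs) with propagation complete (PC) encodings in the leaves are polynomially
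equivalent to PC encodings. We show that the equivalence fails if the number of
auxiliary variables in a leaf is restricted, and we determine the resulting
trade-off for the equations \(x_{uv}=x_u\oplus x_v\) on a bounded degree
expander with \(n\) vertices. These equations form a 3-CNF with \(O(n)\) clauses
and have a PC encoding of length \(O(n^3)\). Suppose that each leaf has at most
\(k\le n^2\) auxiliary variables and refutes the inconsistent partial
assignments of its main variables by unit propagation. Then the logarithm of the
minimum size of a BDMC is \(n^2/(n+k)\) up to factors polylogarithmic in \(n\),
and a single PC encoding attains this bound. For an explicit family of bounded
degree graphs and \(k\le\varepsilon n\), where \(\varepsilon>0\) is a small
constant, the minimum size is \(2^{\Theta(n)}\). This remains true if renamable
Horn and 2-CNF encodings with any number of auxiliary variables are also allowed
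as leaves.
\end{abstract}

\section{Introduction}

A target language of knowledge compilation~\cite{DM02} has to make consistency
testing easy. Decomposable negation normal forms (DNNFs) achieve this by the
structure of a circuit. Unit refutation complete (URC)~\cite{V94} and
propagation complete (PC)~\cite{BM12} encodings achieve it by supplying unit
propagation with enough clauses and auxiliary variables. Ku\v{c}era and
Savick\'y~\cite{KS21} combined the two approaches in backdoor decomposable
monotone circuits (BDMCs), which are DNNFs with CNF encodings in place of
literals. Their main theorem translates a BDMC with PC leaves into one PC
encoding of polynomial size, so the two languages are polynomially equivalent.

The opposite translation puts the whole encoding, with all its auxiliary
variables, into a single leaf. The leaves which motivate BDMCs are much simpler.
The leaves of a backdoor tree~\cite{SS08} have no auxiliary variables, and the
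compilers suggested in~\cite{KS21} would split the input formula until the
pieces are, for example, 2-CNF or renamable Horn. We ask whether the equivalence
can be strengthened to leaves of this kind and, more generally, how many
auxiliary variables the circuit part can replace.

In the known examples where auxiliary variables matter, it replaces all of them.
Ku\v{c}era and Savick\'y~\cite{KS20} proved lower bounds \(2^{\Omega(n)}\) for PC
and URC formulas without auxiliary variables. Emdin et al.~\cite{EKMS22} proved
that an encoding of parity with \(k\) auxiliary variables has
\(\Omega(2^{n/(k+1)}/n)\) clauses. The functions in these results have ordered
decision diagrams of constant width, and hence DNNFs of linear size. Conversely,
the strongly exponential DNNF lower bound of Bova et al.~\cite{BCMS14} is for
monotone 2-CNFs, each of which is a single PC leaf. Lower bounds for any number
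of auxiliary variables follow from monotone circuit
complexity~\cite{BKNW09,GK14}, but they concern functions which have no small PC
encoding. The closest result is the separation of PC encodings from generalized
PC backdoor trees in~\cite{KS21}. There the circuit is a decision tree and the
leaves have no auxiliary variables.

We show that for a simple function the circuit part is of almost no help. The
function is the conjunction of the equations \(x_{uv}=x_u\oplus x_v\) over the
edges of a bounded degree expander with \(n\) vertices. For each \(k\le n^2\),
it has a PC encoding with at most \(k\) auxiliary variables and length
\(2^{O(n^2\log n/(n+k))}\). We prove that no BDMC with \(k\) auxiliary variables
\emph{in each leaf} improves the exponent by more than a polylogarithmic factor.
The leaves need only be consistency checkers, which is less than being URC or
PC\@. In particular, a polynomial size BDMC with such leaves has a leaf with
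almost \(n^2\) auxiliary variables, although the function has only \(O(n)\)
variables.

For an explicit family of graphs and at most \(\varepsilon n\) auxiliary
variables per leaf, we remove the polylogarithmic loss and obtain the bound
\(2^{\Omega(n)}\). It also covers renamable Horn and 2-CNF leaves. The compilers
mentioned above thus need strongly exponential output on 3-CNFs which have PC
encodings of cubic length.

Both proofs start with a rectangle argument, as used for DNNFs in~\cite{BCMS16},
to find a leaf which contains most of the variables and accepts many models. We
then find a long cycle in the graph such that each variable of the leaf carries
information about only one short part of the cycle. Unit propagation cannot sum
the values along such a cycle, and each assignment of odd parity needs its own
propagation step. The main work is to find the cycle, because the auxiliary
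variables can have any meaning, and because a leaf which accepts only some of
the models can use main variables as auxiliary ones.

\section{Definitions and Notation}
\label{sec:def}

Logarithms are binary and graphs are simple. Clauses and partial assignments are
sets of literals. The \emph{length} of a CNF formula is the sum of the sizes of
its clauses. We write \(\varphi\vdash_1 g\) or \(\varphi\vdash_1\bot\) if unit
propagation derives the literal \(g\) or the empty clause from \(\varphi\).

\begin{definition}[Encodings]
A CNF formula \(\varphi(\vek{x},\vek{y})\) with \emph{main} variables
\(\vek{x}\) and \emph{auxiliary} variables \(\vek{y}\) is an \emph{encoding} of
the function \((\exists\vek{y})\,\varphi(\vek{x},\vek{y})\). It is a
\emph{consistency checker} (\emph{CC encoding}) if
\(\varphi\land\alpha\models\bot\) implies \(\varphi\land\alpha\vdash_1\bot\) for
every partial assignment \(\alpha\) of \(\vek{x}\). It is \emph{URC} if this
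holds for all partial assignments of \(\vek{x}\cup\vek{y}\). It is \emph{PC} if
for all partial assignments \(\alpha\) and literals \(g\) on
\(\vek{x}\cup\vek{y}\) with \(\varphi\land\alpha\models g\), we have
\(\varphi\land\alpha\vdash_1 g\) or \(\varphi\land\alpha\vdash_1\bot\).
\end{definition}

PC encodings are URC and URC encodings are CC\@. We denote by \(\CC_k\) the
class of CC encodings with at most \(k\) auxiliary variables.

\begin{definition}[BDMC~\cite{KS21}]
A \emph{BDMC} is a rooted acyclic circuit of \(\land\)-nodes and \(\lor\)-nodes
whose leaves are labeled with encodings. Each leaf has its own auxiliary
variables and computes the function it encodes. For a node \(w\), let
\(\var(w)\) be the set of main variables of the leaves reachable from \(w\). The
sets \(\var(w')\) of the inputs \(w'\) of any \(\land\)-node must be pairwise
disjoint (\emph{decomposability}). A \(\mathcal{C}\)-\emph{BDMC} has all its
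leaves in the class \(\mathcal{C}\). The \emph{size} of a BDMC is the number of
nodes and edges plus the total length of the leaves.
\end{definition}

A \emph{coloring} of a set \(V\) is an element of \(\{0,1\}^V\). A \emph{partial
coloring} \(z\) is a coloring of a subset \(\dom z\) of \(V\), and
\(|z|=|\dom z|\). The \emph{density} of \(A\subseteq\{0,1\}^V\) is
\(|A|/2^{|V|}\). We say that \(A\) \emph{shatters} \(S\subseteq V\) if every
coloring of \(S\) has an extension in \(A\). A \emph{\(p\)-random} subset
contains each element independently with probability \(p\). A graph is a
\emph{\((d,h)\)-expander} if its degrees are at most \(d\) and at least \(h|U|\)
edges leave every set \(U\) containing at most half of the vertices.

We use the following three results.

\begin{theorem}[Pajor~\cite{P85}]
\label{thm:pajor}
Every \(A\subseteq\{0,1\}^V\) shatters at least \(|A|\) subsets of \(V\).
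\end{theorem}

\begin{theorem}[Park and Pham~\cite{PP24}]
\label{thm:pp}
There is a constant \(\kappa_0\ge1\) with the following property. Let
\(\mathcal{F}\) be an upward closed family of subsets of a set with at most
\(\nu\) elements, \(\nu\ge2\). If a \(p\)-random subset is in \(\mathcal{F}\)
with probability less than \(1/2\), then there is a family \(\mathcal{G}\) of
subsets such that every member of \(\mathcal{F}\) contains a member of
\(\mathcal{G}\) and
\(\sum_{T\in\mathcal{G}}(p/(\kappa_0\log\nu))^{|T|}\le1/2\).
\end{theorem}

\begin{theorem}[Chuzhoy and Nimavat~\cite{CN19}; Krivelevich and Nenadov,
see~\cite{K19a}]
\label{thm:minor}
For all \(d\) and \(h>0\) there is \(\xi>0\) such that a \((d,h)\)-expander with
\(n\) vertices, \(n\) sufficiently large, contains as a minor every graph with
at most \(\xi n/\log n\) vertices and edges in total.
\end{theorem}

\section{Cut Functions and the Main Results}
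\label{sec:main}

\begin{definition}[Cut function]
Let \(G=(V,E)\) be a graph without isolated vertices. Its \emph{cut function}
has a variable \(x_t\) for every \(t\in V\cup E\) and is defined by
\[
   f_G=\bigwedge_{uv\in E}(x_{uv}=x_u\oplus x_v)\,.
\]
\end{definition}

The function \(f_G\) has a 3-CNF representation with \(4|E|\) clauses. Each
coloring \(a\) of \(V\) extends to exactly one model of \(f_G\), which we denote
\(\hat a\). Our first result describes the dependence of the size on the number
of auxiliary variables.

\begin{theorem}
\label{thm:tradeoff}
Fix \(d\) and \(h>0\). Let \(G\) be a \((d,h)\)-expander with \(n\) vertices,
\(n\) sufficiently large, and let \(0\le k\le n^2\).
\begin{enumerate}[label=(\alph*)]
\item Every \(\CC_k\)-BDMC representing \(f_G\) has size at least
   \(2^{n^2/((n+k)\log^{30}n)}\).
\item There is a PC encoding of \(f_G\) with at most \(k\) auxiliary variables
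   and length \(2^{O(n^2\log n/(n+k))}\).
\end{enumerate}
\end{theorem}

We did not optimize the constant \(30\). For small \(k\) and suitable graphs, a
different argument loses only a constant factor in the exponent.

\begin{theorem}
\label{thm:strong}
There are \(\varepsilon>0\) and an explicit infinite family of graphs of bounded
degree such that the following holds for every member \(G\) with \(n\) vertices.
Let \(D\) be a BDMC representing \(f_G\) in which each leaf is
\begin{itemize}
\item a CC encoding with at most \(\varepsilon n\) auxiliary variables, or
\item a renamable Horn or 2-CNF encoding with any number of auxiliary variables.
\end{itemize}
Then \(D\) has size at least \(2^{\varepsilon n}\).
\end{theorem}

The list of all models is a DNNF of size \(O(n2^n)\), so
Theorem~\ref{thm:strong} is optimal up to the value of \(\varepsilon\).
Section~\ref{sec:upper} proves Theorem~\ref{thm:tradeoff}(b) and gives a PC
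encoding of length \(O(n^3)\) for every graph. Section~\ref{sec:common} contains
the steps common to the two lower bounds. Theorem~\ref{thm:strong} is proved in
Section~\ref{sec:few} and Theorem~\ref{thm:tradeoff}(a) in
Section~\ref{sec:many}.

\section{Relations to Other Target Compilation Languages}
\label{sec:relations}

A language is \emph{at least as succinct} as another if it has an equivalent of
polynomial size for each sentence of the other. It is \emph{strictly more
succinct} if, in addition, the converse fails~\cite{DM02}.
Theorem~\ref{thm:strong}, the cubic encoding and the translation
from~\cite{KS21} give the following.

\begin{corollary}
\label{cor:sep}
Let \(\mathcal{C}\) consist of the URC formulas without auxiliary variables, the
renamable Horn encodings and the 2-CNF encodings. There are 3-CNFs with \(N\)
variables and \(O(N)\) clauses which have PC encodings of length \(O(N^3)\) and
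require \(\mathcal{C}\)-BDMCs of size \(2^{\Omega(N)}\). In particular, PC
encodings are strictly more succinct than BDMCs whose leaves are PC formulas
without auxiliary variables.
\end{corollary}

The \(\mathcal{C}\)-BDMCs in this corollary include DNNFs, disjunctions of URC
formulas~\cite{BJM12}, and the generalized PC backdoor trees of~\cite{KS21},
with or without decomposable conjunctions. For trees without such conjunctions,
the proof in~\cite{KS21} gives \(2^{\Omega(N^{1/3})}\) in terms of the number
\(N\) of variables, and a variant indicated there corresponds to
\(2^{\Omega(\sqrt N)}\).

Theorem~\ref{thm:tradeoff} yields a hierarchy inside the language of PC-BDMCs.
Let \(\mathbf{L}_\tau\) consist of the PC-BDMCs in which every leaf has at most
\(N^\tau\) auxiliary variables, where \(N\) is the number of main variables of
the whole circuit.

\begin{corollary}
If \(0\le\tau<\tau'\le2\), then \(\mathbf{L}_{\tau'}\) is strictly more succinct
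than \(\mathbf{L}_\tau\).
\end{corollary}

\begin{proof}
Take a bounded degree expander \(G\) with \(n\) vertices. Conjoin \(f_G\) with
positive unit clauses on new variables so that the number of variables satisfies
\(n^{2/\tau'}\le N=O(n^{2/\tau'})\). The cubic encoding together with the unit
clauses is a one-leaf sentence of \(\mathbf{L}_{\tau'}\) of polynomial size.
Setting the new variables to \(1\) in an equivalent sentence of
\(\mathbf{L}_\tau\) gives a \(\CC_k\)-BDMC for \(f_G\) with
\(k=O(n^{2\tau/\tau'})\). Its size is \(2^{n^{\Omega(1)}}\) by
Theorem~\ref{thm:tradeoff}(a).
\end{proof}

\section{PC Encodings of a Cut Function}
\label{sec:upper}

We add edges to the graph and constrain its chordless cycles. This is a known
method, used by Bryant and Velev~\cite{BV02} for transitivity constraints; see
also~\cite{LJN12} for parity constraints.

\begin{proposition}
\label{prop:upper}
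Let \(G\) have \(n\) vertices and let \(1\le j\le n\). Then \(f_G\) has a PC
encoding of length \(n^{O(j)}\) with at most \(n(\lceil n/j\rceil-1)/2\)
auxiliary variables. For \(j=1\), the length is \(O(n^3)\).
\end{proposition}

\begin{proof}
Split \(V\) into \(j\) classes of size at most \(\lceil n/j\rceil\). Turn each
class into a clique, with an auxiliary variable for each new edge. Add a vertex
\(o\) adjacent to all of \(V\) and use \(x_v\) as the variable of the edge
\(ov\). Call the resulting graph \(G^+\). For each chordless cycle of \(G^+\),
let \(\varphi\) contain the clauses which forbid the assignments of odd parity
to its edges.

A chord splits a cycle of odd parity into two shorter cycles, one of which has
odd parity. Hence the models of \(\varphi\) are the assignments in which all
cycles have even parity. These are the cuts of \(G^+\), so \(\varphi\) encodes
\(f_G\). A chordless cycle other than a triangle avoids \(o\) and has at most
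two vertices in each class. The bounds on the length follow.

Let \(\alpha\) be a partial assignment which is closed under unit propagation
and falsifies no clause, and let \(J\) be the spanning subgraph of the assigned
edges. Suppose that some unassigned edge has its ends joined by a path in \(J\),
and choose the edge and the path so that the path is shortest. They form a
chordless cycle, since an assigned chord would shorten the path and an
unassigned chord would be a better choice of the edge. Unit propagation then
assigns the edge, a contradiction. So every unassigned edge joins different
components of \(J\).

In particular, all chords of a cycle of \(J\) are in \(J\). A shortest cycle of
odd parity in \(J\) would therefore be chordless and falsify a clause. Thus each
component of \(J\) has two complementary colorings consistent with \(\alpha\).
By choosing between them, we can extend \(\alpha\) to a model with either value
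of any given unassigned edge. Hence \(\varphi\) is PC\@.
\end{proof}

Theorem~\ref{thm:tradeoff}(b) follows by taking \(j=n\) if \(k<n\), and
\(j=\lceil n^2/k\rceil\) otherwise.

\section{From a BDMC to a Cycle}
\label{sec:common}

\subsection{The graphs}

Let us call a graph \(H\) with \(m\) edges \emph{\(\gamma\)-robust} if for every
set \(F\) of at most \(\gamma m\) edges, \(H-F\) has a component with more than
\(2m/3\) edges, and this component contains a cycle of length at least
\(\gamma m\). We denote the edge set of the component by \(K(F)\). If
\(F\subseteq F'\) and \(|F'|\le\gamma m\), then \(K(F')\subseteq K(F)\). The
next lemma uses a standard depth-first search argument, see~\cite{K19b}.

\begin{lemma}
For all \(d\) and \(h>0\) there is \(\gamma\in(0,1)\) such that every
sufficiently large \((d,h)\)-expander is \(\gamma\)-robust.
\end{lemma}

\begin{proof}
Let \(H\) have \(N\) vertices and \(m\le dN/2\) edges, and let
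\(|F|\le\gamma m\). The components of \(H-F\) with at most \(N/2\) vertices
contain at most \(2|F|/h\) vertices in total. For small \(\gamma\), there is
thus a component with more than \(N/2\) vertices, and it misses at most
\(|F|+2d|F|/h<m/3\) edges.

In a depth-first search tree of this component, take a lowest vertex \(u\) whose
subtree \(U\) has at least \(N/(4d)\) vertices. Then \(|U|\le1+N/4\le N/2\). For
small \(\gamma\), at least \(hN/(4d)-|F|\ge hN/(8d)\) edges of \(H-F\) leave
\(U\). All of them end in proper ancestors of \(u\), so they reach at least
\(hN/(8d^2)\) ancestors. An edge to the highest of these closes a cycle through
all of them. Its length is at least \(\gamma m\) if \(\gamma\) is small.
\end{proof}

There are explicit expanders of degree at most \(8\) on \(j^2\) vertices for all
\(j\), see~\cite[Section~8]{HLW06}. We fix \(\gamma\) for this family and call
its sufficiently large members \emph{base graphs}. Thus every base graph is
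\(\gamma\)-robust and satisfies \(\gamma m\ge4\), and for every sufficiently
large \(M\) there is a base graph with \(M\le m\le5M\).

For a base graph \(H\) and integers \(L\ge0\) and \(\Delta\ge2\), we define the
graph \(\Gamma=\Gamma(H,L,\Delta)\) by replacing each edge of \(H\) with a
butterfly network and each node of the network with a clique. Orient \(H\)
arbitrarily. For each edge \(e\) of \(H\), each \(0\le i\le L\) and each
\(\sigma\in\{0,1\}^L\), there is a clique with \(\Delta\) vertices, called the
\emph{cell} \((e,i,\sigma)\). The cells of \(e\) form the \emph{block} of \(e\).
If \(e\) leads from \(u\) to \(v\), its \emph{ports} with label \(\sigma\) are
\((e,0,\sigma)\) at \(u\) and \((e,L,\sigma)\) at \(v\). The following pairs of
cells are joined by complete bipartite graphs:
\begin{itemize}
\item \((e,i-1,\sigma)\) and \((e,i,\sigma')\), if \(\sigma\) and \(\sigma'\)
   agree outside position \(i\),
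\item ports of different edges at the same vertex of \(H\) with the same label.
\end{itemize}
Each cell is joined to \(O(1)\) other cells, so \(\Gamma\) has
\(O(m(L+1)2^L\Delta^2)\) vertices and edges. The blocks are connected and have
equal size. Hence the blocks of the edges in \(K(F)\) induce a connected
subgraph \(\Gamma_F\) containing more than two thirds of the vertices. In the
rest of this section, \(V\) is the vertex set of \(\Gamma\).

A \emph{routing} chooses a label \(\sigma(u)\in\{0,1\}^L\) for every vertex
\(u\) of \(H\) and a \emph{representative} vertex in every cell. For an edge
\(e\) from \(u\) to \(v\), let \(\sigma_i\) consist of the first \(i\) bits of
\(\sigma(v)\) and the last \(L-i\) bits of \(\sigma(u)\). The representatives of
the cells \((e,i,\sigma_i)\), \(0\le i\le L\), form a path \(P_e\). If
\(e_1,\dots,e_\ell\) is a cycle of \(H\), then the paths \(P_i=P_{e_i}\) join
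into a cycle of \(\Gamma\), which we call a \emph{routed cycle with \(\ell\)
segments}. The edge of this cycle between \(P_i\) and \(P_{i+1}\) is its
\(i\)-th \emph{junction}. The indices are taken modulo \(\ell\).

\subsection{A large leaf}

The first step holds for arbitrary encodings in the leaves.

\begin{lemma}
\label{lem:leaf}
Let \(f_\Gamma\) be represented by a BDMC of size \(s\), where
\(2\log s\le\gamma m\). Then there are a leaf \(\varphi\), a set \(F_0\) of at
most \(2\log s\) edges of \(H\), and a set \(A\subseteq\{0,1\}^V\) of density at
least \(1/s\) with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The variables of all vertices and edges of \(\Gamma_{F_0}\) are main
   variables of \(\varphi\), and \(\varphi\) implies the equations of the edges
   of \(\Gamma_{F_0}\).
\item For every \(a\in A\), there is a model \(\mu(a)\) of \(\varphi\) which
   agrees with \(\hat a\) on the main variables of \(\varphi\).
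\end{enumerate}
\end{lemma}

\begin{proof}
Split the conjunctions so that each has at most two inputs. The circuit then has
at most \(s\) nodes. A node \(w\) is \emph{active} for a coloring \(a\) if all
nodes on some path from the root to \(w\) are true under \(\hat a\). In that
case we have the following \emph{exchange property}: if the values of
\(\var(w)\) in \(\hat a\) are replaced with any values which make \(w\) true,
the result is a model of \(f_\Gamma\). Indeed, the nodes of the path remain
true, because the other input of a conjunction on the path contains no variable
of \(\var(w)\).

Let \(A_w\) be the set of colorings for which \(w\) is active, and call \(w\)
\emph{heavy} if \(A_w\) has density at least \(1/s\). The sets \(A_w\) of the
other nodes do not cover \(\{0,1\}^V\). So there is a coloring \(a^*\) for which
every active node is heavy.

Consider a heavy node \(w\). An edge \(uv\) of \(\Gamma\) is \emph{split} if
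\(\var(w)\) contains one or two of \(x_u,x_v,x_{uv}\). One of these variables,
say \(x\), is then separated from the other two. For \(a,a'\in A_w\), the
exchange property gives a model which takes \(x\) from \(\hat a'\) and the other
two variables from \(\hat a\). The equation of \(uv\) implies
\(\hat a(x)=\hat a'(x)\). Hence one of \(a(u)\), \(a(v)\), \(a(u)\oplus a(v)\)
is constant on \(A_w\). A matching of \(j\) split edges therefore bounds the
density of \(A_w\) by \(2^{-j}\), and so \(j\le\log s\).

Take a maximal matching of split edges, and let \(F_w\) consist of the at most
\(2\log s\) edges of \(H\) whose blocks contain a matched vertex. The graph
\(\Gamma_{F_w}\) is connected and has no split edge. Thus \(\var(w)\) contains
all its variables or none of them. In the first case we call \(w\) \emph{large}.
A large node has more than \(2|V|/3\) vertex variables, and any other heavy node
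has fewer than \(|V|/3\).

The root is large and active for \(a^*\). Every inner node \(w\) with these two
properties has an input with the same properties. If \(w\) is a conjunction, its
inputs are active and hence heavy, and one of them has more than \(|V|/3\)
vertex variables. If \(w\) is a disjunction, take an input \(w'\) which is true
under \(\hat a^*\). We have \(\var(w')=\var(w)\), since otherwise the exchange
property would let us flip a single variable of \(\hat a^*\) and keep a model of
\(f_\Gamma\).

We arrive at a large leaf \(w\), and we put \(F_0=F_w\) and \(A=A_w\).
Property~(i) follows from the exchange property, and (ii) holds because an
active leaf is true.
\end{proof}

\subsection{Local cycles}

Fix \(\varphi\), \(F_0\), \(A\) and \(\mu\) as in Lemma~\ref{lem:leaf}, and let
\(B\subseteq A\). By a literal of \(\varphi\) we mean any literal on its main or
auxiliary variables. A partial coloring \(z\) \emph{forces} such a literal \(g\)
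in \(B\) if \(\mu(a)\) satisfies \(g\) for every \(a\in B\) extending \(z\).

\begin{definition}[Local cycle]
A routed cycle with segments \(P_1,\dots,P_\ell\) and vertex set \(S\) is
\emph{local} for \(B\) if \(B\) shatters \(S\) and each literal \(g\) of
\(\varphi\) has an index \(i(g)\) with the following property. Whether a
coloring \(z\) of \(S\) forces \(g\) in \(B\) depends only on the restriction of
\(z\) to \(P_{i(g)}\cup P_{i(g)+1}\).
\end{definition}

An odd cycle of equivalences is also the source of the lower bound for URC
formulas in~\cite{KS20}. To deal with auxiliary variables, we assemble a set of
literals from several models, in the spirit of the fusion method~\cite{Ka93}.

\begin{lemma}
\label{lem:cycle}
Assume that \(\varphi\) is a CC encoding and that \(\Gamma_{F_0}\) contains a
routed cycle with \(\ell\ge4\) segments which is local for some
\(B\subseteq A\). Then \(\varphi\) has length at least \(2^{\ell-1}\).
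\end{lemma}

\begin{proof}
For \(b\in\{0,1\}^\ell\), let \(z^b\) give color \(b_i\) to all vertices of
\(P_i\). For \(c\in\{0,1\}^\ell\), let \(\alpha_c\) assign \(c_i\) to the
\(i\)-th junction and \(0\) to the edges of the paths \(P_i\), and define
\[
   \beta_c=\{g\mid z^b\text{ forces }g\text{ for all }b\text{ with }
      b_{i(g)}\oplus b_{i(g)+1}=c_{i(g)}\}\,.
\]
Membership of a given literal in \(\beta_c\) depends on a single coordinate of
\(c\).

We have \(\alpha_c\subseteq\beta_c\). The literals on the edges of the paths are
forced by every \(z^b\). The literal \(g\) on the \(j\)-th junction is forced by
\(z^b\) if and only if \(b_j\oplus b_{j+1}=c_j\), because \(B\) shatters \(S\).
This condition depends on both \(b_j\) and \(b_{j+1}\). So \(i(g)=j\) and
\(g\in\beta_c\).

Let us say that a pair \((C,g)\) with \(g\in C\in\varphi\) \emph{fires} at \(c\)
if \(\beta_c\) contains the negations of all literals in \(C\setminus\{g\}\) and
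does not contain \(g\).

If \(c\) has even parity, exactly two vectors \(b\) satisfy
\(b_i\oplus b_{i+1}=c_i\) for all \(i\), and they are complementary. By
locality, \(g\in\beta_c\) if and only if both corresponding colorings \(z^b\)
force \(g\). Hence \(\beta_c\) is the set of literals common to a nonempty set
of models of \(\varphi\). It contains no complementary literals, and no pair
fires at \(c\).

Let \(c\) have odd parity. Any two coordinates of \(c\) agree with some vector
of even parity, so again \(\beta_c\) contains no complementary literals. If no
pair fired at \(c\), all literals derived by unit propagation from
\(\varphi\land\alpha_c\) would belong to \(\beta_c\), and the empty clause would
not be derived. However, \(\varphi\land\alpha_c\) is unsatisfiable by
Lemma~\ref{lem:leaf}(i) and \(\varphi\) is a CC encoding. So some pair fires at
\(c\).

The vectors at which a fixed pair fires are described by a conjunction of
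conditions on single coordinates. If there are any, they form a subcube. This
subcube contains no vector of even parity, so it is a single point. Hence there
are at least \(2^{\ell-1}\) pairs \((C,g)\).
\end{proof}

\section{Leaves with Few Auxiliary Variables}
\label{sec:few}

A small number of auxiliary variables can be made constant by shrinking \(A\).
The main variables remain a problem, since in a dense set of colorings the
colors on a cycle can determine variables far from it. We show that all such
dependencies disappear after fixing a small fraction of the variables. As
in~\cite{PPZ99,MW19}, the proof counts the variables which can be predicted from
others.

For a vertex \(v\) and an edge \(uv\), put \(\supp(v)=\{v\}\) and
\(\supp(uv)=\{u,v\}\). We call vertices and edges \emph{items} and write
\(t(a)\) for the value of \(x_t\) in \(\hat a\).

\begin{lemma}
\label{lem:pin}
For all \(d\) and \(\theta\in(0,1)\) there is \(\varepsilon_0>0\) such that the
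following holds. Let \((V,E)\) be a graph with degrees at most \(d\) and \(n\)
vertices, \(n\) sufficiently large, and let \(A\subseteq\{0,1\}^V\) have density
at least \(2^{-\varepsilon_0n}\). Then there are sets
\(B'\subseteq B\subseteq A\) and \(W\subseteq V\), where \(B'\) has density at
least \(2^{-\theta n}\) and \(|W|\ge(1-\theta)n\), such that every
\(S\subseteq W\) and every item \(t\) satisfy one of the following conditions.
\begin{enumerate}[label=(\roman*)]
\item The value of \(t\) is constant on \(B\).
\item Each vertex of \(\supp(t)\setminus S\) has a constant color on \(B\).
\item For every \(a\in B'\) there is \(a'\in B\) which agrees with \(a\) on
   \(S\) and has \(t(a')\ne t(a)\).
\end{enumerate}
\end{lemma}

\begin{proof}
For \(a\in A\) and \(R\subseteq V\), say that \((a,R)\) \emph{determines} \(t\)
if \(t(a')=t(a)\) for all \(a'\in A\) which agree with \(a\) on \(R\). Let
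\(X(a,R)\) be the set of items determined by \((a,R)\) whose support is disjoint
from \(R\). Let \(Y(a,R)\) be the set of those \(u\in R\) for which
\[
   u\in X(a,R\setminus\{u\})\qquad\text{or}\qquad
   X(a,R)\not\subseteq X(a,R\setminus\{u\})\,.
\]
We first find a large \(R\) for which both sets are usually small.

Choose \(a\in A\) and an ordering \(v_1,\dots,v_n\) of \(V\) uniformly and
independently, and put \(R_j=\{v_1,\dots,v_j\}\). Call \(v_j\) \emph{predicted}
if \((a,R_{j-1})\) determines it. For each fixed ordering, the chain rule for
entropy gives \(\log|A|\le\sum_j\Pr[v_j\text{ is not predicted}]\). So the
expected number of predicted vertices is at most \(\varepsilon_0n\). Call an
item \emph{early} if it belongs to \(X(a,R_j)\) for some \(0\le j\le n\). The
last vertex of the support of an early item is predicted. Hence the expected
number of early items is at most \(\delta n\), where
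\(\delta=(d+1)\varepsilon_0\).

If \(v_j\in Y(a,R_j)\), then \(v_j\) is predicted, or some early item is
determined by \((a,R_j)\) and not by \((a,R_{j-1})\). An item can play the
latter role for only one \(j\). Therefore
\[
   \sum_{j=1}^n\Pr[v_j\in Y(a,R_j)]\le2\delta n\,.
\]
For some \(j>(1-\theta/2)n\), the \(j\)-th term is at most \(4\delta/\theta\).
Given \(a\) and the set \(R_j\), the vertex \(v_j\) is uniform in \(R_j\). So
the expected size of \(Y(a,R_j)\) is at most \(4\delta n/\theta\). The items in
\(X(a,R_j)\) are early. We can thus fix a set \(R\) of size \(j\) such that the
average of \(|X(a,R)\cup Y(a,R)|\) over \(a\in A\) is at most
\(5\delta n/\theta\).

For at least half of the colorings \(a\in A\), this union has at most
\(10\delta n/\theta\) items. Assign to each such \(a\) the restriction of
\(\hat a\) to the variables of these items. There are at most \((d+1)n\) items.
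If \(\varepsilon_0\) is small enough, then at most \(2^{\theta n/2}\) partial
assignments arise in this way, \(10\delta/\theta\le\theta/2\), and
\(\varepsilon_0\le\theta/4\). Let \(\beta\) be the most frequent partial
assignment and let \(B'\) be the set of colorings to which it is assigned. For
large \(n\), the density of \(B'\) is at least \(2^{-\theta n}\). The sets
\(X=X(a,R)\) and \(Y=Y(a,R)\) are the same for all \(a\in B'\), since \(Y\)
consists of the items of \(\beta\) which are vertices of \(R\) and \(X\) of the
others. Define
\[
   B=\{a\in A\mid\hat a\text{ extends }\beta\}\,,\qquad W=R\setminus Y\,.
\]
Then \(B'\subseteq B\) and \(|W|\ge(1-\theta)n\).

Suppose that \(S\subseteq W\) and \(t\) satisfy neither (i) nor (ii). Then
\(t\notin X\), and some \(u\in\supp(t)\) lies outside \(S\cup X\cup Y\). Let
\(a\in B'\). If \((a,R)\) does not determine \(t\), take \(a'\in A\) which
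agrees with \(a\) on \(R\) and has \(t(a')\ne t(a)\). It agrees with \(a\) on
the items of \(X\cup Y\), so \(a'\in B\) as required.

Assume that \((a,R)\) determines \(t\). Since \(t\notin X\), the support of
\(t\) meets \(R\). Then \((a,R)\) determines every vertex of \(\supp(t)\), so
\(\supp(t)\subseteq R\cup X\) and \(u\in R\). As \(u\notin Y\), some
\(a'\in A\) agrees with \(a\) on \(R\setminus\{u\}\) and differs from it on
\(u\). For the same reason \(X\subseteq X(a,R\setminus\{u\})\), so \(a'\) agrees
with \(a\) on the items of \(X\cup Y\). Thus \(a'\in B\), the two colorings
agree on \(S\), and \(u\) is the only vertex of \(\supp(t)\) on which they
differ. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let \(\Delta=\lceil8/\gamma\rceil\) and \(G=\Gamma(H,0,\Delta)\), where \(H\) is
a sufficiently large base graph. Each block is a single cell, \(n=\Delta m\),
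and the degrees are bounded by a constant \(d\). Put
\(\theta=\gamma/(4\Delta)\), so that \(\theta n=\gamma m/4\). Take
\(\varepsilon_0\) from Lemma~\ref{lem:pin} and let
\(\varepsilon=\min(\varepsilon_0,\theta)/2\).

Suppose that \(D\) has size \(s<2^{\varepsilon n}\). Lemma~\ref{lem:leaf} gives
\(\varphi\), \(F_0\), \(A\) and \(\mu\) with \(|F_0|\le\gamma m/4\). If
\(\varphi\) has at most \(\varepsilon n\) auxiliary variables, replace \(A\)
with a largest subset on which the models \(\mu(a)\) agree on all of them. In
any case, \(A\) has density at least \(2^{-\varepsilon_0n}\). Let \(B'\), \(B\)
and \(W\) be given by Lemma~\ref{lem:pin}.

By Theorem~\ref{thm:pajor}, the fraction of subsets of \(V\) shattered by \(B'\)
is at least \(2^{-\theta n}>2^{-m}\). The fraction of subsets which miss more
than \(\gamma m/4\) cells is at most \(2^m2^{-\Delta\gamma m/4}\le2^{-m}\). So
\(B'\) shatters a set \(U\) which misses at most \(\gamma m/4\) cells, and
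\(U\cap W\) misses at most \(\gamma m/2\) cells. Let \(F\) consist of \(F_0\)
and the edges of \(H\) corresponding to the latter cells. In all other cells,
choose representatives from \(U\cap W\). Since \(|F|\le\gamma m\), a cycle in
\(K(F)\) gives a routed cycle in \(\Gamma_{F_0}\) with at least \(\gamma m\)
segments. Its vertex set \(S\subseteq W\) is shattered by \(B'\), and hence by
\(B\).

Let \(uv\) be an edge of this cycle. By shattering and Lemma~\ref{lem:leaf}, the
projection of the models of \(\varphi\) to \((x_u,x_v,x_{uv})\) is exactly
\(\{000,011,101,110\}\). This relation is not closed under majority.
Complementing some coordinates gives the same relation or
\(\{111,100,010,001\}\), and neither is closed under conjunction. So \(\varphi\)
is neither 2-CNF nor renamable Horn. It is therefore a CC encoding whose
auxiliary variables are constant on \(B\).

It remains to check that the cycle is local for \(B\). Whether a literal on an
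auxiliary variable is forced does not depend on the coloring of \(S\). For a
literal on \(x_t\), the same is true in case~(i) of Lemma~\ref{lem:pin}. In
case~(iii) the literal is never forced, because each coloring of \(S\) has an
extension in \(B'\). In case~(ii) forcing depends only on the colors of
\(\supp(t)\cap S\). If this set has two vertices, they are adjacent. Their edges
in \(H\) then share a vertex and are consecutive on the cycle.
Lemma~\ref{lem:cycle} now gives \(s\ge2^{\gamma m-1}>2^{\varepsilon n}\), a
contradiction.
\end{proof}

\section{Leaves with Many Auxiliary Variables}
\label{sec:many}

If there are more auxiliary variables than vertices, we cannot afford to fix
them. Instead, we describe the partial colorings which force a given literal by
a sparse family, and we choose the routing at random. A routing passes through
two given cells in the blocks of disjoint edges with probability \(4^{-L}\).
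This lets us handle about \(m4^L\) literals in a graph of size about \(m2^L\).

\subsection{Sparse families of partial colorings}

The next two lemmas play the role which robust sunflowers have in lower bounds
for monotone circuits~\cite{CKR22}. They refer only to sets of colorings, so the
width of the clauses does not enter the estimates.

\begin{lemma}
\label{lem:cover}
Let \(|U|\le\nu\), \(\nu\ge2\), let \(j\ge1\) be an integer, and put
\(p=1/(2\kappa_0j\log\nu)\). If \(Q\subseteq\{0,1\}^U\) has density greater than
\(2^{-j}\), then there is a family \(\mathcal{G}\) of nonempty subsets of \(U\)
such that \(\sum_{T\in\mathcal{G}}p^{|T|}\le1/2\) and every subset of \(U\) not
shattered by \(Q\) contains a member of \(\mathcal{G}\).
\end{lemma}

\begin{proof}
Take \(j\) independent \(1/(2j)\)-random subsets of \(U\). Their union is a
\(p'\)-random subset with \(p'\le1/2\). The shattered sets are closed under
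taking subsets, so by Theorem~\ref{thm:pajor} the union is shattered with
probability greater than \(2^{-j}\). In that event all \(j\) sets are shattered.
Hence each of them is shattered with probability greater than \(1/2\). Apply
Theorem~\ref{thm:pp} to the family of sets which are not shattered. The bound on
the sum excludes \(\emptyset\in\mathcal{G}\).
\end{proof}

\begin{lemma}
\label{lem:sparse}
There is a constant \(\kappa_1\ge2\) with the following property. Let
\(|U|\le\nu\), \(\nu\ge2\), and let \(\mathcal{Q}\) be a collection of at most
\(\nu\) subsets of \(\{0,1\}^U\). Put \(r=\lceil\log\nu\rceil+2\) and
\(q=1/(\kappa_1\log^3\nu)\). Then there are a set \(B\subseteq\{0,1\}^U\) which
shatters all sets of size at most \(r\), and families \(Z_Q\),
\(Q\in\mathcal{Q}\), of partial colorings of \(U\) such that
\begin{enumerate}[label=(\alph*)]
\item \(\sum_{z\in Z_Q}q^{|z|}\le1\),
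\item every partial coloring with no extension in \(B\cap Q\) extends a member
   of \(Z_Q\),
\item no \(z\in Z_Q\) with \(|z|\le r\) has an extension in \(B\cap Q\).
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most \(\nu(2\nu+1)^r\) pairs \((Q,z)\) with \(Q\in\mathcal{Q}\) and
\(|z|\le r\). Let \(j\) be the least integer with
\(2^{-j}\nu(2\nu+1)^r<2^{-r}\), so \(j=O(\log^2\nu)\). Choose \(\kappa_1\) so
that \(2q\le p\), where \(p\) is as in Lemma~\ref{lem:cover}.

Start with \(B=\{0,1\}^U\). As long as there is a pair \((Q,z)\) as above for
which the extensions of \(z\) in \(B\cap Q\) form a nonempty set of density at
most \(2^{-j}\), remove this set from \(B\). No pair is used twice, so the total
density removed is less than \(2^{-r}\). Hence \(B\) shatters all sets of size
at most \(r\).

For a fixed \(Q\), we build a tree of partial colorings whose root is the empty
coloring. A node \(z\) is \emph{terminal} if \(|z|>r\) or if \(z\) has no
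extension in \(B\cap Q\). Otherwise its extensions in \(B\cap Q\), regarded as
colorings of \(U\setminus\dom z\), have density greater than \(2^{-j}\). Let
\(\mathcal{G}\) be the family given for them by Lemma~\ref{lem:cover}. The
children of \(z\) are all its extensions to \(\dom z\cup T\), for all
\(T\in\mathcal{G}\). The tree is finite, since the sets \(T\) are nonempty. Let
\(Z_Q\) be the set of terminal nodes. Then (c) holds.

Give a node \(z\) the weight \(q^{|z|}\). Its children have total weight
\(q^{|z|}\sum_{T\in\mathcal{G}}(2q)^{|T|}\le q^{|z|}\), which proves (a). For
(b), let \(z^*\) have no extension in \(B\cap Q\). If \(z^*\) extends a
nonterminal node \(z\), then \(\dom z^*\setminus\dom z\) is not shattered by the
extensions of \(z\) in \(B\cap Q\). It thus contains some \(T\in\mathcal{G}\),
and \(z^*\) extends a child of \(z\). Starting at the root, we reach a terminal
node.
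\end{proof}

\subsection{A random routing}

\begin{proposition}
\label{prop:many}
There is a constant \(\kappa_2\) with the following property. Let \(H\) be a
base graph with \(m\) edges and let \(\Gamma=\Gamma(H,L,\Delta)=(V,E)\). Assume
that
\[
   \nu>2(k+|V|+|E|)\,,\qquad \Delta\ge\kappa_2\log^6\nu\,,\qquad
   m4^L\ge\kappa_2\nu\log\nu\,.
\]
Then every \(\CC_k\)-BDMC representing \(f_\Gamma\) has size greater than
\(2^{\gamma m/6}\).
\end{proposition}

\begin{proof}
Let \(r\) and \(q\) be as in Lemma~\ref{lem:sparse}. We choose \(\kappa_2\) so
that the assumptions imply
\begin{equation}
\label{eq:param}
   \nu\exp(-\Delta/8)\le1/2\,,\qquad 4/\Delta\le q^2\,,\qquad
   4r\nu4^{-L}\le\gamma m/2\,.
\end{equation}
Suppose that the size \(s\) satisfies \(\log s\le\gamma m/6\), and take
\(\varphi\), \(F_0\), \(A\) and \(\mu\) from Lemma~\ref{lem:leaf}.

We first pass from \(A\) to a full cube. Call a cell \emph{thin} for
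\(U\subseteq V\) if it has fewer than \(\Delta/4\) vertices in \(U\). For a
uniformly random \(U\), the cells are thin independently, each with probability
at most \(\exp(-\Delta/8)\) by Hoeffding's inequality. With
\(i=\lfloor\log s\rfloor+1\), the probability that at least \(i\) cells are thin
is at most \((\nu\exp(-\Delta/8))^i\le2^{-i}<1/s\). By Theorem~\ref{thm:pajor},
\(A\) shatters a set \(U\) with at most \(\log s\) thin cells. Let \(F_1\) be
the set of edges of \(H\) whose blocks contain a thin cell. Choose one extension
in \(A\) of each coloring of \(U\), and so identify \(\{0,1\}^U\) with a subset
of \(A\).

For a literal \(g\) of \(\varphi\), let \(Q_g\) be the set of those
\(a\in\{0,1\}^U\) for which \(\mu(a)\) falsifies \(g\). Put also
\(Q_\bot=\{0,1\}^U\). These are at most \(\nu\) sets. Lemma~\ref{lem:sparse}
gives a set \(B\) and families which we denote \(Z_g\), where \(g\) is a literal
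or \(\bot\). A member \(z\) of a family is \emph{short} if \(|z|\le r\) and
\emph{long} otherwise.

Choose a routing with independent uniform labels. Independently, choose the
representative of each cell which is not thin uniformly among its vertices in
\(U\). Let \(S^*\subseteq U\) be the set of vertices of the paths \(P_e\) with
\(e\notin F_1\). The choice of the representatives alone gives
\[
   \Pr[T\subseteq S^*]\le(4/\Delta)^{|T|}\le q^{2|T|}
\]
for every \(T\subseteq U\). The path \(P_e\) visits a given cell of the block of
\(e\) with probability \(2^{-L}\), and this event depends only on the labels of
the ends of \(e\). Hence, if \(T\) meets the blocks of two edges of \(H\) with
no common vertex, then
\begin{equation}
\label{eq:two}
   \Pr[T\subseteq S^*]\le4^{-L}q^{2|T|}\,.
\end{equation}

By (a), the probability that \(S^*\) contains the domain of a long member of
some \(Z_g\) is at most \(\nu q^r\le\nu2^{-r}\le1/4\). Call a triple
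\((g,z,z')\) \emph{bad} if \(z\) and \(z'\) are short members of \(Z_g\),
possibly equal, and the set \(T=\dom z\cup\dom z'\) is contained in \(S^*\) and
meets the blocks of two edges with no common vertex. Since
\(2|T|\ge|z|+|z'|\), it follows from~\eqref{eq:two} and (a) that the expected
number of bad triples is at most
\[
   4^{-L}\sum_g\Bigl(\sum_{z\in Z_g}q^{|z|}\Bigr)^2\le\nu4^{-L}\,.
\]
By Markov's inequality, we can fix a routing with at most \(2\nu4^{-L}\) bad
triples for which \(S^*\) contains the domain of no long member. Let \(F_2\)
consist of the edges of \(H\) whose blocks meet the set \(T\) of a bad triple.
Each such \(T\) has at most \(2r\) vertices, so \(|F_2|\le\gamma m/2\)
by~\eqref{eq:param}.

The set \(F=F_0\cup F_1\cup F_2\) has at most
\(3\log s+\gamma m/2\le\gamma m\) edges. Take a cycle of length
\(\ell\ge\gamma m\ge4\) in \(K(F)\). The corresponding routed cycle lies in
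\(\Gamma_{F_0}\), and its vertex set \(S\) is contained in \(S^*\). Let us
verify that it is local for \(B\).

Since \(B\) shatters all sets of size at most \(r\), the family \(Z_\bot\) has
no short member by (c). So none of its members has its domain in \(S\), and
\(B\) shatters \(S\) by (b). A coloring of \(S\) forces a literal \(g\) if and
only if it has no extension in \(B\cap Q_g\). All members of \(Z_g\) with domain
in \(S\) are short, so by (b) and (c) this happens if and only if the coloring
extends one of them. Consider the edges of the cycle in \(H\) whose blocks meet
the domain of such a member. Any two of these edges have a common vertex, since
otherwise they would belong to \(F_2\). As \(\ell\ge4\), there are at most two
of them, and if there are two, they are consecutive. The cycle is thus local,
and Lemma~\ref{lem:cycle} gives \(s\ge2^{\gamma m-1}>2^{\gamma m/6}\), a
contradiction.
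\end{proof}

\subsection{Arbitrary expanders}

The graph in Proposition~\ref{prop:many} depends on \(k\). To obtain one
function which is hard for all \(k\), we use minors.

\begin{lemma}
\label{lem:minor}
Let \(\Gamma\) be a minor of \(G\), where neither graph has isolated vertices.
If \(f_G\) has a \(\CC_k\)-BDMC of size \(s\), then \(f_\Gamma\) has a
\(\CC_{k'}\)-BDMC of size at most \(s\) with \(k'=k+|V(G)|+|E(G)|\).
\end{lemma}

\begin{proof}
The vertices of \(\Gamma\) correspond to disjoint subtrees of \(G\), and each
edge of \(\Gamma\) corresponds to an edge of \(G\) between the respective
subtrees. Set the variables of the edges of the subtrees to \(0\). Keep one
vertex variable from each subtree and the variables corresponding to the edges
of \(\Gamma\), and quantify the remaining variables existentially. This turns
\(f_G\) into \(f_\Gamma\).

Substitution and existential quantification commute with disjunctions and with
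decomposable conjunctions, so both can be carried out in the leaves. There,
quantifying a main variable means renaming it to a new auxiliary variable. Both
operations preserve CC encodings, and neither increases the length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(a)]
The constants in this proof may depend on \(d\) and \(h\). Let
\[
   M=\frac6\gamma\cdot\frac{n^2}{(n+k)\log^{30}n}\,.
\]
We have to show that the size is at least \(2^{\gamma M/6}\). It is at least
\(n\), because \(f_G\) depends on all its variables. As \(n\) is large, we may
therefore assume that \(M\) is large enough for a base graph \(H\) with
\(M\le m\le5M\) to exist. Put
\[
   k'=k+(d+1)n\,,\qquad \nu=2(k'+n)+1\,,\qquad
   \Delta=\lceil\kappa_2\log^6\nu\rceil\,,
\]
and let \(L\) be the least nonnegative integer with
\(m4^L\ge\kappa_2\nu\log\nu\). We have \(\nu=O(n+k)\), \(\log\nu=O(\log n)\) and
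\(m\le\nu\). Hence \(L=O(\log n)\), \(m4^L=O((n+k)\log n)\), and
\[
   m2^L=\sqrt{m\cdot m4^L}=O(n/\log^{29/2}n)\,.
\]
The number of vertices and edges of \(\Gamma=\Gamma(H,L,\Delta)\) is thus
\[
   O(m2^L(L+1)\Delta^2)=O(n/\log^{3/2}n)\,.
\]
For large \(n\), this number is at most \(n\), and \(\Gamma\) is a minor of
\(G\) by Theorem~\ref{thm:minor}. By Lemma~\ref{lem:minor}, a \(\CC_k\)-BDMC of
size \(s\) for \(f_G\) yields a \(\CC_{k'}\)-BDMC of size at most \(s\) for
\(f_\Gamma\). The assumptions of Proposition~\ref{prop:many} hold with \(k'\) in
place of \(k\), so \(s>2^{\gamma m/6}\ge2^{\gamma M/6}\).
\end{proof}

\section{Conclusion and Further Research}

The equivalence of PC-BDMCs and PC encodings proved in~\cite{KS21} depends on
the auxiliary variables in the leaves. For the cut function of a bounded degree
expander, a circuit over consistency checkers with \(k\) auxiliary variables
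each is no smaller than one PC encoding with \(k\) auxiliary variables, up to a
polylogarithmic factor in the exponent. With URC formulas, renamable Horn
encodings or 2-CNF encodings as leaves, the loss against PC encodings can be
strongly exponential in the number of variables.

Several questions remain open. The two bounds of Theorem~\ref{thm:tradeoff}
differ by a polylogarithmic factor in the exponent, and we do not know whether
Theorem~\ref{thm:strong} extends to \(Cn\) auxiliary variables for every
constant \(C\). Cut functions cannot separate the languages \(\mathbf{L}_\tau\)
for \(\tau\ge2\), so other functions would be needed to continue the hierarchy.
Finally, the PC encodings in Corollary~\ref{cor:sep} have cubic length. It would
be interesting to know whether a function with a PC encoding of length \(O(N)\)
can require size \(2^{\Omega(N)}\) as a BDMC over PC formulas without auxiliary
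variables.

\end{document}
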